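# Exact recovery in the node-attributed Stochastic Block Model with an unknown Bregman divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When node attributes follow an exponential family, a divergence of Chernoff–Hellinger type decides whether the communities of a stochastic block model can be recovered exactly. This criterion presumes that the attribute distributions are known. We determine the sharp minimax threshold when neither their parameters nor the family, and hence its Bregman divergence, is given. In fixed dimension, the critical value 1 is replaced by an explicit constant. It depends on the network, notably through a Kullback–Leibler divergence, and on the mass that the attributes place at small half-space depth. For scalar attributes, or attributes with independent coordinates, the constant is 1. From dimension two it can exceed 1, and it can be infinite, so that no separation of the attributes guarantees exact recovery. In dimension $n^\gamma$ we find a second sharp transition. The lower bounds hold even if the Bregman divergence is revealed, and the matching algorithms do not use it.

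## 1 Introduction

Node attributes can make communities recoverable in a network that is too sparse to reveal them alone. Dreveton, Fernandes and Figueiredo [8] quantify this for the stochastic block model (SBM) with weighted edges. They show that exact recovery is possible when a normalised Chernoff–Hellinger divergence, combining edges and attributes, exceeds 1. For exponential families, they also propose a clustering algorithm based on the associated Bregman divergences.

These two contributions assume different knowledge. The theorem concerns an estimator that knows every distribution. The algorithm estimates the parameters and asks the user for a Bregman divergence, and the experiments in [8] suggest that this choice matters little. This leads to the following question. *What is the exact recovery threshold if one knows only that the attributes come from some $d$-dimensional exponential family?*

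Without attributes, unknown parameters do not move the threshold [3]. One might expect the same here, since $n$ observations are available to learn a few affine log-likelihood ratios. However, exact recovery depends on regions of probability $1/n$, about which the sample says almost nothing. A node of one block may lie at the edge of the attribute cloud of another block. An informed estimator knows where to look for it. Other estimators must search the whole boundary of the cloud, using only the edges.

We show that this is the only obstruction, and we compute its cost. Let $\kappa\log n$ be the smallest Kullback–Leibler divergence between the connection patterns of two blocks.

* In dimension one, the threshold for known distributions is attainable as soon as $\kappa>0$.
* In every fixed dimension $d\ge2$, it is attainable over all exponential families if $\kappa>1$. If $\kappa<1$, no value of the Chernoff–Hellinger divergence suffices.
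* These are the endpoints of one formula (Theorem 1), whose parameter measures the size of the boundary of the attribute clouds. For attributes nearly uniform on two distant balls, the threshold is finite for $\kappa>\frac{d-1}{d+1}$ and infinite for $\kappa<\frac{d-1}{d+1}$.
* In dimension $n^\gamma$, a Hoeffding-type exponent takes the place of $\kappa$ (Theorem 2).

Section 2 reviews earlier work. Section 3 states the model and the thresholds, Section 4 describes the algorithms, and Section 5 concludes. The longer proofs are in the appendices.

**Notations.** We write $[K]=\{1,\dots,K\}$ and $\log_n x=\log x/\log n$, and "whp" means with probability $1-o(1)$. Half-spaces may be open or closed, and include $\emptyset$ and $\mathbb R^d$. For a set of nodes $T$ and $S\subset\mathbb R^d$, $T(S)$ is the number of nodes of $T$ whose attribute lies in $S$. The letter $C$ without a subscript denotes a constant that may change between lines.

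## 2 Related work

### 2.1 Exact recovery with known distributions

Abbe and Sandon [2] found the threshold of the general SBM. Side information for two communities is treated in [11, 17], and general weights and attributes in [8]. Asadi, Davoodi, Javadi and Parvaresh [4] showed that the condition of [8] is not always necessary. For binary edges and finite attribute alphabets, they obtained the sharp threshold in terms of a larger quantity, the Chernoff–TV divergence. Our theorems hold with either divergence, with the same critical value.

### 2.2 Clustering with unknown distributions

The edge distributions can be learnt without loss [3, 21, 22]. We borrow the discretisation of weights from [21] and the leave-one-out refinement from [10]. For attributes, the sharp results with unknown parameters that we know of concern Gaussian mixtures [1, 7, 14]. For two symmetric Gaussian components, estimation is free in dimension $o(n\log n)$ [1, 14]. Weng and Feng [19] prove consistency in a block model with logistic covariates. The link between an unspecified base measure and logistic regression is classical [15].

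The geometric obstruction has a precedent in reliable and selective classification [9, 16]. There, points in convex position prevent a learner of half-spaces from certifying its predictions. Half-space depth is due to Tukey [18], and the region of small depth is the *wet part* of Bárány and Larman [5]. Kullback–Leibler and large deviation conditions for locating a few planted nodes appear in [12]. To our knowledge, the resulting thresholds for the node-attributed SBM are new.

## 3 Model and exact recovery with unknown attribute distributions

### 3.1 Model definition

We use the sparse model of [8] at logarithmic degree. The labels $z_1,\dots,z_n\in[K]$ are i.i.d. with law $\pi$, where $K\ge2$ and $\pi\in(0,1)^K$ are fixed. Given $z$, the interactions $X_{ij}=X_{ji}\sim f_{z_iz_j}$ and the attributes $Y_i\sim h_{z_i}$ are independent, with

$$f_{ab}=\Big(1-\alpha_{ab}\tfrac{\log n}{n}\Big)\delta_0+\alpha_{ab}\tfrac{\log n}{n}\,\tilde f_{ab},\qquad h_a(dy)=e^{\langle\eta_a,y\rangle-\phi(\eta_a)}\,\nu(dy).\tag{1}$$

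The constants $\alpha_{ab}>0$ and the weight distributions $\tilde f_{ab}$ are fixed. The latter live on a Euclidean space, have no mass at zero, and have finite Kullback–Leibler divergences from one another. We put $\lambda_{ab}=\alpha_{ab}\tilde f_{ab}$ and assume that no two rows of $\lambda$ coincide.

The measure $\nu$ on $\mathbb R^d$ and the vectors $\eta_a$ are arbitrary and may depend on $n$. The measure $\nu$ determines $\phi$, and hence the Bregman divergence $d_{\phi^*}$.

An estimator *fails* if it differs from $z$ under every permutation of the block names. It achieves *exact recovery over a class* of families $h=(h_1,\dots,h_K)$ if its failure probability tends to zero uniformly over the class.

### 3.2 Exact recovery thresholds

For $a\ne b$, $t\in[0,1]$ and $u\in\mathbb R$, define

$$c_{ab}(t)=\sum_k\pi_k\int\big[(1-t)\lambda_{ak}+t\lambda_{bk}-\lambda_{ak}^{1-t}\lambda_{bk}^{t}\big],\qquad m_{ab}(u)=\max_{t\in[0,1]}\{c_{ab}(t)-tu\},$$

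$$\kappa_{ab}=c_{ab}'(0)=\sum_k\pi_k\int\Big[\lambda_{ak}\log\frac{\lambda_{ak}}{\lambda_{bk}}-\lambda_{ak}+\lambda_{bk}\Big],\qquad\kappa=\min_{a\ne b}\kappa_{ab}>0 .$$

The function $c_{ab}$ is concave, vanishes at 0 and 1, and satisfies $c_{ba}(t)=c_{ab}(1-t)$. Hence $m_{ab}$ is non-negative, non-increasing and 1-Lipschitz, and

$$m_{ab}(u)>0\iff u<\kappa_{ab},\qquad m_{ab}(u)\ge-u,\qquad m_{ba}(-u)=u+m_{ab}(u).\tag{2}$$

The Chernoff–Hellinger divergence of the network is $\min_{a\neq b} m_{ab}(0)$. We assume that it is below 1, so that the attributes are needed. Let

$$I(h)=\min_{a\ne b}\sup_{t\in(0,1)}\Big\{c_{ab}(t)-\log_n\!\int h_a^{1-t}h_b^t\Big\},\qquad J(h)=\min_{a\ne b}\Big\{-\log_n\!\int\inf_{t\in[0,1]}n^{-c_{ab}(t)}h_a^{1-t}h_b^t\Big\}.$$

These are the normalised divergences of [8] and [4] respectively, and $I\le J$. When $h$ is known, the critical value is $J=1$ in the setting of [4].

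The *depth* of $y$ under $h_a$ is $q_a(y)=\inf h_a(H)$, where $H$ ranges over the closed half-spaces containing $y$. For $\beta\in[0,1]$, consider the condition

$$h_a\{y:q_a(y)\le x\}\le(\log n)^d\,x^\beta\qquad\text{for all }a\in[K]\text{ and }x\in[1/n,1].\tag{3}$$

It is void for $\beta=0$. Let $\mathcal H(d,\beta,\theta)$ be the class of exponential families (1) that satisfy (3) and $J(h)\ge\theta$. The critical value of $\theta$ is

$$\theta^*(\beta)=\begin{cases}1+\displaystyle\max_{a\ne b:\ \kappa_{ab}<1}m_{ab}\Big(1-\frac{1-\kappa_{ab}}{\beta}\Big)&\text{if }\kappa>1-\beta,\\[2mm]\infty&\text{if }\kappa<1-\beta,\end{cases}\tag{4}$$

where an empty maximum is zero.

**Theorem 1.** *Fix $d\ge2$, $\theta\in(0,\infty)$ and $\beta\in[0,1]$ with $\kappa\ne1-\beta$.*

*(i) If $\theta<\theta^*(\beta)$, every estimator fails with probability at least $e^{-1}-o(1)$ for some $h\in\mathcal H(d,\beta,\theta)$. This remains true if we require $I(h)\ge\theta$ and give $\pi$, $f$ and $\nu$ to the estimator.*

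*(ii) If $\theta>\theta^*(\beta)$, Algorithm 1, with small enough $\delta$ and a fine enough discretisation of the weights, achieves exact recovery over $\mathcal H(d,\beta,\theta)$ in polynomial time. This also holds for $d=1$.*

By (2), $\theta^*(\beta)=1$ if $\beta=1$ or $\kappa>1$, while $1<\theta^*(\beta)<\infty$ if $0<1-\beta<\kappa<1$.

**Theorem 2.** *Let $d=n^{\gamma+o(1)}$ with $\gamma\in(0,1)$, and fix $\theta\in(1,\infty)$.*

*(i) If $\min_{a\ne b}m_{ab}(1-\gamma)<\gamma$, every estimator fails with probability $1-o(1)$ for some $h\in\mathcal H(d,0,\theta)$. Again, we may require $I(h)\ge\theta$ and reveal $\pi$, $f$ and $\nu$.*

*(ii) If $\min_{a\ne b}m_{ab}(1-\gamma)>\gamma$, Algorithm 2, with a fine enough discretisation, achieves exact recovery over $\mathcal H(d,0,\theta)$.*

At $\gamma=0$, the condition in Theorem 2(ii) becomes $\kappa>1$. At $\gamma=1$, it becomes the condition for recovery from the network alone.

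Both theorems are proved in Appendix A. To interpret (4), place one node of block $a$ in a half-space that also contains $n^u$ nodes of block $b$. The divergence of this instance is $1+m_{ab}(u)$. If the half-space is unknown, the node must be found among all nodes of comparable depth, and (3) allows $n^{1-\beta(1-u)}$ of them. The edges can single out one node among at most $n^{\kappa_{ab}}$. Equating the last two numbers gives the argument of $m_{ab}$ in (4).

The following examples are verified in Appendix C.

**Example 1 (Independent coordinates).** Suppose that $d$ is fixed and each $h_a$ has independent coordinates in some basis. This covers all scalar attributes, Gaussian vectors, and vectors of independent Poisson or Gamma variables. Then (3) holds with $\beta=1$, so the critical value 1 is attained without knowing the family.

**Example 2 (Zero-inflated Gaussian attributes).** Let $K=2$. The laws $(1-p)\delta_0+p\,\mathcal N(\xi,\varsigma^2)$ form an exponential family with $d=3$. With unknown parameters, exact recovery is possible for every $\theta>1$ if $\kappa>1$, and for no $\theta$ if $\kappa<1$.

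**Example 3 (Two distant balls).** Let $K=2$ and $d\geq2$. Consider only the families within total variation $2/(n\min_a\pi_a)$ of the uniform laws on two unit balls whose centres are at distance 10. Among values $\theta>1$, the threshold for this small class is exactly $\theta^*(\frac2{d+1})$. In particular, it is infinite when $\kappa<\frac{d-1}{d+1}$.

**Example 4 (Homogeneous binary SBM).** Take two equally likely blocks with $\alpha_{11}=\alpha_{22}=\alpha>1$ and $\alpha_{12}=1$, so that $\kappa=\frac12(\alpha-1)\log\alpha$. The network alone requires $\alpha>5.83$, to two decimals. Sufficiently separated unknown attributes lower this to $2.89$ for general families in fixed dimension $d\geq 2$, to $1.98$ for two discs, and to $1$ for independent coordinates.

## 4 Clustering without a Bregman divergence

### 4.1 Half-spaces and depth

Two features of an exponential family can be used without knowing $\phi$. First, Chernoff's bound gives $q_a(y)\le e^{-d_{\phi^*}(y,\bar y_a)}$, where $\bar y_a$ is the mean of $h_a$. This suggests replacing the Bregman divergence by depth, which can be estimated by counting. Second, the likelihood ratio region $H_{ab}(u)=\{h_a\ge n^{-u}h_b\}$ is a closed half-space.

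**Lemma 1.** *If $J(h)\ge\theta$, then for all $a\ne b$ and $u\in\mathbb R$,*
$$h_a\big(H_{ab}(u)^c\big)+n^{-u}h_b\big(H_{ab}(u)\big)\le n^{m_{ab}(u)-\theta}.$$

*Proof.* The left side equals $\int\min(h_a,n^{-u}h_b)$. For every $t\in[0,1]$, the integrand is at most $n^{-tu}h_a^{1-t}h_b^t\le n^{m_{ab}(u)-c_{ab}(t)}h_a^{1-t}h_b^t$. Take the infimum over $t$ and integrate. ∎

### 4.2 Network scores and cores

Replace each non-zero weight by its cell in a fixed finite partition. Appendix A.3 shows that this loses arbitrarily little. The normalised log-likelihood ratio of the edges of node $i$ is

$$\Delta_i^{ab}=\sum_{j\ne i}\log_n\frac{f_{az_j}}{f_{bz_j}}(X_{ij}).$$

**Lemma 2.** *Suppose that the weights take finitely many values. From $X$ and $K$, one can compute in polynomial time numbers $\hat\kappa_{ab}$ and $\hat\Delta_i^{ab}=-\hat\Delta_i^{ba}$ such that, after a permutation of the block names, $\hat\kappa_{ab}\to\kappa_{ab}$ and $\max_i|\hat\Delta_i^{ab}-\Delta_i^{ab}|\to0$ in probability.*

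The proof uses standard tools and is given in Appendix B. For thresholds $\tau_{ab}>0$, define the disjoint *cores*

$$C_a=\{i:\hat\Delta_i^{ab}\ge\tau_{ab}\text{ for all }b\ne a\}.$$

If $\tau_{ab}<\kappa_{ab}$ for all $b$, then $C_a$ contains most of block $a$. When $\kappa<1$, a core can also contain polynomially many nodes of other blocks, which must be removed before learning from the attributes.

Let $V$ be a set of training nodes and $C_a^V=C_a\cap V$. Put $D=d\log^2n$, and let $\mathcal S$ be the class of Boolean combinations of at most $2K^2$ half-spaces. Consider sets $\Pi_1,\dots,\Pi_K$, each an intersection of $K-1$ half-spaces, and put $T_a=\{i\in C_a^V:Y_i\in\Pi_a\}$. Call $(\Pi_a)$ *admissible* if, for all $a$,

$$n^{-\tau_{ab}}\,T_b(\Pi_a)\le D\qquad\text{for all }b\ne a,\tag{5}$$

$$(C_a^V\setminus T_a)(S)\le\sum_{b\ne a}n^{-\tau_{ab}}\,T_b(S)+D\qquad\text{for all }S\in\mathcal S.\tag{6}$$

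Condition (5) says that few intruders are expected in $\Pi_a$. Condition (6) says that the discarded nodes can be explained as intruders. Together they almost determine the sets $T_a$.

**Lemma 3.** *Suppose that $n^{-\tau_{ab}}\le1/(2K)$ for all $a\ne b$. Any two admissible families satisfy $|T_a\triangle T_a'|\le2K4^KD$ for all $a$.*

*Proof.* The sets $\Pi_a$ and $\Pi'_a$ cut $\mathbb R^d$ into at most $4^K$ cells, all in $\mathcal S$. Fix a cell $S$. Put $n_a=C_a^V(S)$, $U=\{a:S\subset\Pi_a\}$ and $U'=\{a:S\subset\Pi'_a\}$. It suffices to show that $n_a\le2KD$ for $a\in U\triangle U'$.

Take such an $a$ with $n_a$ maximal, and assume by symmetry that $a\in U'\setminus U$. Condition (6) for $\Pi$ gives $n_a\le\sum_{b\in U}n^{-\tau_{ab}}n_b+D$. A term with $b\in U\cap U'$ is at most $D$, by (5) for $\Pi'$. A term with $b\in U\setminus U'$ is at most $n_a/(2K)$, by maximality. Thus $n_a\le n_a/2+KD$. ∎

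### 4.3 Clustering by pairwise comparisons

Define the empirical depth and a corresponding rank by

$$\hat q_b(y)=\min_{H\ni y}T_b(H),\qquad R_b(y)=\#\big\{j\in T_b:\hat q_b(Y_j)\le(\hat q_b(y)+D)\log n\big\},$$

where $H$ ranges over closed half-spaces.

> **Algorithm 1 (fixed dimension).** Input: discretised $X$, attributes $Y$, $K$, and $\delta>0$.
>
> 1. Compute the scores of Lemma 2 and the cores with $\tau_{ab}=\hat\kappa_{ab}-\delta$.
> 2. Let $V$ be the set of odd nodes. Find an admissible family and its sets $T_a$. Stop if there is none.
> 3. For each $i\notin V$, compare every two labels $a,b$.
>    * If $i$ lies in one of the two cores, say $C_a$, then $b$ wins if $R_b(Y_i)\ge n^{\tau_{ab}}$, and $a$ wins otherwise.
>    * If $i\notin C_a\cup C_b$, put $u=\hat\Delta_i^{ab}$. Without looking at $Y_i$, choose a half-space $\hat H$ minimising $T_a(H^c)+n^{-u}T_b(H)$. Then $a$ wins if $Y_i\in\hat H$, and $b$ wins otherwise.
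> 4. Give $i$ the label that wins all its comparisons, or any label if there is none.
> 5. Repeat steps 2–4 with $V$ the set of even nodes.

The class $\mathcal S$ has $n^{O(dK^2)}$ traces on the sample, so enumeration gives polynomial running time. The algorithm does not use $\beta$ or $\theta$, which only determine how small $\delta$ and how fine the discretisation must be.

Under the condition of Theorem 2(ii), the cores contain no intruders, and convex optimisation can replace enumeration.

> **Algorithm 2 (growing dimension).**
>
> 1. Compute the cores with $\tau_{ab}=1-\log_nd$, and give label $a$ to the nodes of $C_a$.
> 2. Let $V$ be the set of odd nodes. For each pair $a,b$, fit a logistic regression with intercept to $C_a^V$ against $C_b^V$, reaching a log-likelihood within 1 of the supremum. Call the fitted probabilities $\hat p_a(y)$ and $\hat p_b(y)$.
> 3. For $i\notin V$ outside the cores, let $a$ beat $b$ if $n^{\hat\Delta_i^{ab}}\hat p_a(Y_i)>\hat p_b(Y_i)$, breaking ties arbitrarily. Finish as in Algorithm 1.

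## 5 Conclusion

In the minimax sense, knowing the Bregman divergence does not change the exact recovery threshold. Knowing the natural parameters does, already in dimension two, and (4) gives the exact cost.

We have not treated the equality cases, and in fixed dimension the converse gives failure probability $e^{-1}$ rather than 1. Algorithm 1 has a large polynomial running time, and we report no experiments. Whether a fast iterative method attains (4) remains open.

## A Establishing the thresholds

Section A.1 studies the network scores. Section A.2 proves the two converses, and Section A.3 analyses the algorithms. Whenever we condition on labels, we assume that the block proportions are within $n^{-1/3}$ of $\pi$, which holds whp.

### A.1 Log-likelihood ratios of the network

Expanding each factor $\int f_{az_j}^{1-t}f_{bz_j}^t$ to first order in $n^{-1}\log n$ gives, for $z_i=a$ and uniformly in $t\in[0,1]$,

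$$\mathbb E\big[n^{-t\Delta_i^{ab}}\,\big|\,z\big]=n^{-c_{ab}(t)+o(1)},\qquad\text{hence}\qquad\mathbb P(\Delta_i^{ab}\le u\mid z)\le n^{-m_{ab}(u)+o(1)}.\tag{7}$$

Such a node has $(\pi_k\alpha_{ak}+o_P(1))\log n$ neighbours in block $k$, and the log-likelihood ratios of the weights are integrable. The weak law of large numbers therefore gives $\Delta_i^{ab}\to\kappa_{ab}$ in probability.

**Lemma 4.** *In the setting of Lemma 2, suppose that $\tau_{ab}\to\bar\tau_{ab}\in(0,\kappa_{ab})$ in probability. Let $\mu=\min_{a\ne b}m_{ab}(\bar\tau_{ab})>0$. Then whp, for all $a\ne b$:*

*(a) $\sum_{i:z_i=a}n^{m_{ab}(\hat\Delta_i^{ab})}\le n^{1+o(1)}$;*

*(b) $\#\{i\in C_a:z_i=b\}\le n^{1-\tau_{ab}-\mu+o(1)}$;*

*(c) $\sum_{i\notin C_b}n^{\hat\Delta_i^{bz_i}}\le n^{1-\mu+o(1)}$, where $\hat\Delta_i^{bb}=0$.*

*Proof.* Apply (7) and Markov's inequality on a finite grid of values of $u$. Monotonicity, Lemma 2 and the Lipschitz property of $m_{ab}$ then show that whp

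$$\#\{i:z_i=a,\ \hat\Delta_i^{ab}\le u\}\le n^{1-m_{ab}(u)+o(1)}\quad\text{for all }u.\tag{8}$$

A bounded grid suffices, since the count is zero for $u\le-2$ and the bound is trivial for $u\ge\kappa_{ab}$.

By (8), the $r$-th smallest score $u$ in block $a$ satisfies $n^{m_{ab}(u)}\le n^{1+o(1)}/r$. Summing over $r$ gives (a). For (b), apply (8) to the pair $(b,a)$ at $u=-\tau_{ab}$, and use (2).

For (c), fix $\varepsilon>0$. Whp, each $i\notin C_b$ has $\Delta_i^{bk}\le\bar\tau_{bk}+\varepsilon$ for some $k\ne b$. The weight $n^{\Delta_i^{bz_i}}$ changes the law of the edges of $i$ into their law under $z_i=b$. Thus (7) gives

$$\mathbb E\big[n^{\Delta_i^{bz_i}}\,1(\Delta_i^{bk}\le\bar\tau_{bk}+\varepsilon)\,\big|\,z\big]\le n^{-\mu+\varepsilon+o(1)}.$$

Sum over $i$ and $k$, and apply Markov's inequality and Lemma 2. ∎

### A.2 Impossibility of exact recovery

We draw $h$ at random and bound the average failure probability. Changing each $h_a$ by $o(1/n)$ in total variation changes this probability by $o(1)$. We may therefore compute it for limits of exponential families, taken at fixed $n$.

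**Lemma 5 (One hidden node).** *Let $a\ne b$, $\sigma>\kappa_{ab}$ and $r=1/(\pi_an)$. Let $\omega$ be a random parameter. Suppose that $h_a=(1-r)h_a^0+rg_\omega$, where $h_a^0$ and the laws $h_k$, $k\ne a$, do not depend on $\omega$. If the measure $\bar g=\mathbb Eg_\omega$ satisfies $\bar g\le Cn^{1-\sigma}h_b$, then every estimator fails with probability at least $e^{-1}-o(1)$.*

*Proof.* Call a node hidden if it belongs to block $a$ and draws its attribute from $g_\omega$. With probability $e^{-1}+o(1)$, exactly one node is hidden. Condition on this event. Reveal the set $B$ formed by block $b$ and the hidden node, and all labels outside $B$. The hidden node is uniform in $B$, and its attribute has law $\bar g$.

Let $P_i$ be the law of $(X,Y)$ when $i$ is hidden, and $Q$ its law when all of $B$ belongs to block $b$. Computing $\Delta_i^{ab}$ with label $b$ on $B\setminus\{i\}$, we have

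$$\frac{dP_i}{dQ}=n^{\Delta_i^{ab}}\,\frac{d\bar g}{dh_b}(Y_i)\le Cn^{\Delta_i^{ab}+1-\sigma}.$$

Let $A_i$ be the event that the estimator returns the partition in which $i$ is hidden. These events are disjoint, and $|B|\asymp n$. For $0<\varepsilon<\sigma-\kappa_{ab}$, the conditional success probability is

$$\frac1{|B|}\sum_{i\in B}P_i(A_i)\le\max_iP_i(\Delta_i^{ab}>\kappa_{ab}+\varepsilon)+\frac{Cn^{\kappa_{ab}+\varepsilon+1-\sigma}}{|B|}\sum_{i\in B}Q(A_i)=o(1).\qquad∎$$

**Lemma 6 (Many hidden nodes).** *Let $0<\gamma\le\sigma<1$. Suppose that some $v\in(-\kappa_{ba},\kappa_{ab})$ satisfies $m_{ab}(v)<\gamma$ and $v+m_{ab}(v)<\sigma$. Suppose that a set $B=B(Y)$ consists whp of $n^{\gamma+o(1)}$ nodes of block $a$ and $n^{\sigma+o(1)}$ nodes of block $b$. If $\mathbb P(z\mid Y)$ is invariant under permutations of the coordinates in $B$, then every estimator fails whp.*

*Proof.* Reveal the labels outside $B$, which fixes the block names. The posterior mode is then optimal, so it suffices to find whp a labelling with larger posterior probability than $z$.

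For $i\in B$, let $\Delta'_i$ be the part of the sum $\Delta_i^{ab}$ over $j\notin B$. Given $(z,Y)$, these variables are independent. Let $P_a$ and $P_b$ be the laws of the edges from $i$ to $B^c$ under the two labels. The first identity of (7) holds for $\Delta_i'$ under $P_a$.

For $w\in(-\kappa_{ba},\kappa_{ab})$, choose $t\in(0,1)$ with $c'_{ab}(t)=w$, and let $P_t\propto P_a^{1-t}P_b^t$. By (7) and Chernoff's bound, $\Delta_i'\to w$ in $P_t$-probability. Since $dP_a/dP_t=n^{t\Delta_i'-c_{ab}(t)+o(1)}$ and $dP_b/dP_a=n^{-\Delta'_i}$,

$$P_a(|\Delta'_i-w|<\varepsilon)\ge n^{-m_{ab}(w)-\varepsilon-o(1)},\qquad P_b(|\Delta'_i-w|<\varepsilon)\ge n^{-w-m_{ab}(w)-\varepsilon-o(1)}.$$

Use $w=v-2\varepsilon$ in the first bound and $w=v+2\varepsilon$ in the second, with $\varepsilon$ small. Whp, $B$ contains a node $i$ of block $a$ with $\Delta'_i<v-\varepsilon$, and a node $j$ of block $b$ with $\Delta'_j>v+\varepsilon$.

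These nodes are selected independently of the edges inside $B$. As $\sigma<1$, whp neither has a neighbour in $B$. Exchanging their labels then multiplies the posterior by $n^{\Delta'_j-\Delta'_i+o(1)}>1$. ∎

**Proof of Theorem 1(i).** It suffices to work in a plane. Fix $a\ne b$, an integer $M$, and $r,s>0$ with $r=o(1)$ and $Ms=o(1)$. Write $p(x)=(x,x^2)$, and take the points

$$v_j=p(j/M)\ \ (j\in[M]),\qquad o_a=(0,-2),\qquad o_b=p(0),\qquad o_k=p(k+1)\ \ (k\ne a,b).$$

The affine function $A_x(y)=2xy_1-x^2-y_2$ satisfies $A_x(p(x'))=-(x-x')^2$ and $A_x(o_a)=2-x^2$. Set

$$\nu=(1-Ms)\delta_{o_b}+s\sum_j\delta_{v_j}+\varepsilon\sum_{k\ne b}\delta_{o_k}.$$

Draw $\omega$ uniformly from $[M]$, and define $\Lambda$ by $\varepsilon e^{\Lambda A_{\omega/M}(o_a)}=s(1-r)/r$. Let

$$h_a\propto e^{\Lambda A_{\omega/M}}\nu,\qquad h_b\propto\nu,\qquad h_k\propto e^{A_{k+1}/\varepsilon}\nu\quad(k\ne a,b).$$

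This is an exponential family whose base measure does not depend on $\omega$. As $\varepsilon\to0$,

$$h_a\to(1-r)\delta_{o_a}+r\delta_{v_\omega},\qquad h_b\to(1-Ms)\delta_{o_b}+s\sum_j\delta_{v_j},\qquad h_k\to\delta_{o_k}.$$

For $t\in(0,1)$, the integral $\int h_a^{1-t}h_b^t$ tends to $r^{1-t}s^t$, and the integrals for all other pairs of blocks tend to zero. For each $n$, we take $\varepsilon$ so small that the approximation errors are negligible.

The depth of an atom is at least its mass. Hence the left side of (3) is at most the total mass of the atoms of mass at most $x$. For $1/n\le x<1/2$, this is at most $2x$ for every block other than $b$. For block $b$, it is at most $1/n$ if $x<s/2$, and at most $2Ms$ otherwise. Thus (3) holds for large $n$ provided that

$$Ms\le\max(s,1/n)^\beta.\tag{9}$$

*Case $\theta^*=\infty$.* Choose a pair and a number $\sigma$ with $\kappa_{ab}<\sigma<1-\beta$. By (2), there is $u<0$ with $1+m_{ab}(u)>\theta$.

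*Case $1<\theta^*<\infty$.* Take a pair attaining the maximum in (4). Choose $u\in(0,1)$ slightly larger than $1-(1-\kappa_{ab})/\beta$, so that $1+m_{ab}(u)>\theta$. Put $\sigma=1-\beta(1-u)$, which lies in $(\kappa_{ab},1)$ and is at least $u$.

In both cases, take $r=1/(\pi_an)$, $s=n^{u-1}$ and $M=\lfloor n^{\sigma-u}\rfloor$. Then (9) holds, and $I(h)\ge1+m_{ab}(u)-o(1)>\theta$. The uniform law on the points $v_j$ is at most $2n^{1-\sigma}h_b$ in the limit, so Lemma 5 applies.

*Case $\theta^*=1$.* Here $\theta<1$. Take a pair with $m_{ab}(0)<1$, and $\sigma\in(m_{ab}(0),1)$ with $m_{ab}(0)+1-\sigma>\theta$. Let $M=1$ and $r=s=n^{\sigma-1}$. Then (9) holds and $I(h)>\theta$. Apply Lemma 6 with $B=\{i:Y_i=v_1\}$, $\gamma=\sigma$ and $v=0$. ∎

**Proof of Theorem 2(i).** Take a pair with $m_{ab}(1-\gamma)<\gamma$, and $\sigma\in(\gamma,1)$ with $m_{ab}(\sigma-\gamma)<\gamma$. Let $v=\sigma-\gamma$ if this is below $\kappa_{ab}$, and otherwise take $v$ slightly below $\kappa_{ab}$. Then $v$ satisfies the conditions of Lemma 6.

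Let $N=\lfloor(d-K)/2\rfloor$ and $M=2^n$. In $\mathbb R^{2N}\times\mathbb R^K$, let $\nu$ be the counting measure on the points $v_j=(j,j^2,\dots,j^{2N};0)$, $j\in[M]$, and $o_k=(0;e_k)$, $k\in[K]$. An affine function can equal any polynomial in $j$ of degree at most $2N$ on the points $v_j$, while taking arbitrary values on the points $o_k$.

Draw a uniform $N$-subset $\omega$ of $[M]$. For block $a$, use the polynomial $-\Lambda\prod_{l\in\omega}(j-l)^2$ with $\Lambda\to\infty$. For the other blocks, use constants. We obtain the limits

$$h_a=\Big(1-\frac Nn\Big)\delta_{o_a}+\frac1n\sum_{j\in\omega}\delta_{v_j},\qquad h_b=(1-n^{\sigma-1})\delta_{o_b}+\frac{n^{\sigma-1}}M\sum_j\delta_{v_j},\qquad h_k=\delta_{o_k}\quad(k\ne a,b).$$

Since $\int\sqrt{h_ah_b}\le n2^{-n/2}$, we have $I(h)\to\infty$.

Let $B$ be the set of nodes whose attribute is a point $v_j$ shared with no other node. Whp it contains $n^{\sigma+o(1)}$ nodes of block $b$. Its number of nodes of block $a$ has mean $(\pi_ae^{-\pi_a}+o(1))N$ and variance $o(N^2)$, so it is $n^{\gamma+o(1)}$ whp.

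Averaging over $\omega$ contributes one factor to $\mathbb P(z,Y)$: the probability that $\omega$ contains all the indices carried by block $a$. This factor depends only on the number of those indices. Hence $\mathbb P(z\mid Y)$ is invariant under permutations within $B$, and Lemma 6 applies. ∎

### A.3 Possibility of exact recovery

**Reduction to finitely many weights.** The hypothesis of Theorem 1(ii) implies that $\theta>1$ and that each pair $a\ne b$ satisfies

$$\kappa_{ab}>1,\qquad\text{or}\qquad m_{ab}(u)<\theta-1\ \text{ and }\ 1-\beta(1-u)<\kappa_{ab}\ \text{ for some }u\in(0,1).\tag{10}$$

Take increasing finite partitions of the weight space that generate its Borel sets. By martingale convergence, the discretised functions $c_{ab}$ increase to $c_{ab}$. The convergence is uniform by Dini's theorem. Therefore $m_{ab}$ converges uniformly, $\kappa_{ab}=\sup_tc_{ab}(t)/t$ converges, and the loss in $J(h)$ tends to zero uniformly in $h$.

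The strict inequalities in (10) and in Theorem 2(ii) thus survive a fine enough discretisation, after a slight decrease of $\theta$. From now on we work in the discretised model.

We condition on $(z,X)$ satisfying Lemma 4. The attributes remain independent, and all bounds below are uniform in $h$. Let $G_a$ be the set of nodes of block $a$ in $C_a^V$, and $G_{ba}$ the set of nodes of block $b\ne a$ in $C_a^V$. Lemma 4(c) gives $|G_a|=(\pi_a/2+o(1))n$.

We use the relative Vapnik–Chervonenkis inequalities [6, Theorem 5.1] in the following form. Let $G$ consist of at most $n$ i.i.d. points of law $g$, and consider a class of sets of VC dimension $O(d)$. With probability at least $1-n^{-2}$, every set $S$ of the class satisfies

$$G(S)\le2|G|g(S)+Cd\log n,\qquad|G|g(S)\le2G(S)+Cd\log n.\tag{11}$$

We apply this to each $G_a$ and $G_{ba}$, for the class $\mathcal S$ and for the nested sets $\{q_k\le x\}$, $x\geq0$. Note that $d\log n=o(D)$.

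**Proof of Theorem 1(ii).** Take $\delta<\min(\kappa,\theta-1)$ so small that (10) holds with $\kappa_{ab}-2\delta$ in place of $\kappa_{ab}$.

*Step 1: cleaning the cores.* Let $\Pi_a^*=\bigcap_{b\ne a}H_{ab}(\tau_{ab})$. Since $m_{ab}(\tau_{ab})\le\delta+o(1)$, Lemma 1 gives

$$n\,h_a\big((\Pi_a^*)^c\big)=o(1),\qquad n^{1-\tau_{ab}}h_b(\Pi_a^*)=o(1).$$

By Lemma 4(b) and Markov's inequality, whp the sets $\Pi^*_a$ select exactly the nodes $G_a$ and satisfy (5). By (11) and Lemma 4(b), for all $S\in\mathcal S$,

$$G_{ba}(S)\le\frac{4|G_{ba}|}{|G_b|}G_b(S)+o(D)\le n^{-\tau_{ab}}G_b(S)+o(D).$$

This gives (6), so $(\Pi_a^*)$ is admissible. By Lemma 3, the sets found by the algorithm satisfy $|T_a\triangle G_a|\le CD$. Hence, for all sets $S$ covered by (11),

$$T_a(S)\le C\big(nh_a(S)+D\big),\qquad nh_a(S)\le C\big(T_a(S)+D\big).\tag{12}$$

It remains to show that whp the true label of each $i\notin V$ wins all its comparisons.

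*Step 2: comparisons by half-spaces.* Let $z_i=a$, $i\notin C_a\cup C_b$ and $u=\hat\Delta_i^{ab}$. Exchanging $a$ and $b$ only replaces $H$ by its complement and rescales the objective, so the order of the pair is irrelevant. Compare the objective at $\hat H$ with its value at $H_{ab}(u)$. Then (12) and Lemma 1 give

$$h_a(\hat H^c)\le C\Big(n^{m_{ab}(u)-\theta}+(1+n^{-u})\frac Dn\Big).\tag{13}$$

Since $Y_i$ is independent of the training attributes, (13) bounds the conditional probability that $a$ loses.

Sum (13) over $i$. Lemma 4(a) controls the first term. Lemma 4(c) controls the sum of the terms $1$, because $i\notin C_a$. It also controls the sum of the terms $n^{-u}=n^{\hat\Delta_i^{ba}}$, because $i\notin C_b$. The expected number of lost comparisons is therefore at most

$$n^{1-\theta+o(1)}+Dn^{-\mu+o(1)}=o(1).\tag{14}$$

*Step 3: intruders leave the cores.* By (12), $\hat q_b+D$ and $nq_b+D$ are within a constant factor of each other. Consequently, for large $n$ and all $y$,

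$$T_b\big(\{q_b\le q_b(y)\}\big)\le R_b(y)\le T_b\big(\{q_b\le C(q_b(y)+D/n)\log n\}\big).\tag{15}$$

Let $i\in C_a$ have $z_i=b$, and put $F(x)=h_b\{q_b\le x\}$. If $b$ loses to $a$, then (12) and (15) give $F(q_b(Y_i))\le Cn^{\tau_{ab}-1}$. As $F$ is the distribution function of $q_b(Y_i)$, this event has probability at most $Cn^{\tau_{ab}-1}$. By Lemma 4(b), the expected number of such nodes is at most $n^{-\mu+o(1)}$.

*Step 4: correct nodes stay in the cores.* Let $i\in C_a$ have $z_i=a$, and let $b\ne a$. If $\kappa_{ab}>1$, then $n^{\tau_{ab}}>n\ge R_b(Y_i)$, and $a$ wins.

Otherwise, take $u$ from (10). By Lemma 1, $nh_a(H_{ab}(u)^c)=o(1)$ and $h_b(H_{ab}(u))\le n^{u-1}$. Thus whp every node of block $a$ has $q_b(Y_i)\le n^{u-1}$. Now (15), (12) and (3) give

$$R_b(Y_i)\le n^{1-\beta(1-u)+o(1)}<n^{\tau_{ab}},$$

so $a$ wins. The same argument applies to the other half of the nodes. ∎

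**Proof of Theorem 2(ii).** Here $\tau_{ab}\to1-\gamma$ and $\mu>\gamma$. By Lemma 4(b), the cores contain no intruders, so $C_a^V=G_a$. Moreover, (14) is still $o(1)$, since $D=n^{\gamma+o(1)}$. It remains to prove (13), simultaneously for all $u$, for $\hat H=\{\hat p_a>n^{-u}\hat p_b\}$. We use the classical square-root likelihood argument [20].

For $k\in\{a,b\}$, let $p_k=|G_k|h_k/(|G_a|h_a+|G_b|h_b)$. This is a logistic function of $y$. For $j\in G_a\cup G_b$, put

$$e_j=\sum_{k\in\{a,b\}}\Big(\sqrt{p_k(Y_j)}-\sqrt{\hat p_k(Y_j)}\Big)^2.$$

We claim that $\sum_je_j\le3D$ whp. Up to ordering, the labelled sample is an i.i.d. sample with regression functions $p_a,p_b$, conditioned on its label counts. That event has probability at least $1/(n+1)$. It therefore suffices to prove the claim with probability $1-n^{-2}$ in the i.i.d. model.

In that model, condition on the attributes. Round each $\hat p_k(Y_j)$ up to a multiple $\bar p_{jk}$ of $1/n$, and define $\bar e_j$ accordingly. The array $\bar p$ is determined by the position of the fitted parameter relative to at most $n^2$ hyperplanes in $\mathbb R^{d+1}$. It thus has $n^{O(d)}$ possible values. The fitted array has likelihood at least $e^{-1}$ times the true likelihood. For a fixed array, Markov's inequality bounds the probability of this by

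$$e^{1/2}\prod_j\sum_k\sqrt{p_k(Y_j)\,\bar p_{jk}}\le\exp\Big(\frac32-\frac12\sum_j\bar e_j\Big).$$

A union bound gives $\sum_j\bar e_j\le D$ with probability at least $1-n^{-2}$. The claim follows from $e_j\le2\bar e_j+4/n$.

At each $Y_j$ we have $p_k\le2\hat p_k+2e_j$ and $\hat p_k\le2p_k+2e_j$. With $w=n^{-u}$ and $H=H_{ab}(u)$, it follows that

$$p_a1_{\hat H^c}\le2\min(\hat p_a,w\hat p_b)+2e_j\le4\big(p_a1_{H^c}+wp_b1_H\big)+6(1+w)e_j.$$

Sum this over $j$. For a half-space $S$, the sets $S\cap\{p_k>x\}$ belong to $\mathcal S$. Integrating (11) over $x\in[0,1]$ shows that $\sum_jp_k(Y_j)1_S(Y_j)$ and $|G_k|h_k(S)$ agree up to a factor 2 and an additive $D$. Lemma 1 now gives (13). ∎

## B Proof of Lemma 2

Let the non-zero weights take values in $[L]$. After discarding null values, all $\lambda_{ab}(l)$ are positive. Let $A$ be the $n\times nL$ concatenation of the adjacency matrices of the $L$ values. Let $P$ be the corresponding matrix with entries $\lambda_{z_iz_j}(l)\log n/n$, which has rank at most $K$.

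By [13, Theorem 5.2], an adjacency matrix with independent edges of probabilities $O(\log n/n)$ is whp within $O(\sqrt{\log n})$ of its mean in operator norm. Thus whp $\|A-P\|=O(\sqrt{\log n})$, and the bound persists when any one node is deleted. Also, whp all degrees are $O(\log n)$.

Apply a constant-factor approximation of $K$-means to the rows of the best rank-$K$ approximation of $A$. That rank-$K$ matrix is within squared Frobenius distance $8K\|A-P\|^2=O(\log n)$ of $P$. Hence the matrix of assigned centres is also within $O(\log n)$ of $P$.

Distinct rows of $P$ are at squared distance $\Omega(\log^2n/n)$. So all but $O(n/\log n)$ nodes have their centre within a third of the minimal separation from their true row. Such nodes from different blocks receive different centres. As there are only $K$ centres, the resulting clustering $\hat z$ has $O(n/\log n)$ errors.

The same holds for each clustering $\hat z^{(i)}$ computed without node $i$. We align its block names with those of $\hat z$ by maximal overlap.

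Estimate $\pi$, $\lambda$ and $\alpha$ by empirical frequencies under $\hat z$. The misclassified nodes carry $O(n)=o(n\log n)$ edges. These estimates are therefore consistent, as is the plug-in estimate $\hat\kappa_{ab}$. Set $\hat\Delta_i^{ab}=\hat\ell_{ia}-\hat\ell_{ib}$, where

$$\hat\ell_{ia}=\sum_{j:X_{ij}\ne0}\log_n\hat\lambda_{a\hat z_j^{(i)}}(X_{ij})-\sum_k\hat\pi_k\hat\alpha_{ak}.$$

With the true labels and parameters, this formula gives $\Delta_i^{ab}+o(1)$ uniformly in $i$. Since degrees are $O(\log n)$, estimating the parameters changes it by $o(1)$.

Given $z$, the set of nodes misclassified by $\hat z^{(i)}$, under its best alignment with $z$, is independent of the edges of $i$. When this set has size $O(n/\log n)$, node $i$ has at least $k$ neighbours in it with probability at most $(C/k)^k$. For $k=\lceil\log n/\sqrt{\log\log n}\rceil$, this is $o(1/n)$. Hence whp the label errors change every score by $O(k/\log n)=o(1)$. ∎

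## C Details for the examples

**Example 1.** Depth is affine invariant, so we may work in the given basis. Every closed half-space containing $y$ contains a closed orthant with corner $y$. Therefore $q_a(y)$ is at least the product of the one-dimensional depths of the coordinates of $y$.

Under $h_a$, these depths are independent, and each is at most $x$ with probability at most $2x$. With $U_1,\dots,U_d$ independent and uniform on $[0,1]$, we obtain for $x\ge1/n$

$$h_a\{q_a\le x\}\le\mathbb P\big(U_1\cdots U_d\le2^dx\big)=O(x\log^{d-1}n).$$

**Example 2.** The sufficient statistic is $(1(y\ne0),y,y^2)$, and the positive statement is Theorem 1(ii) with $\beta=0$. If $\kappa_{ab}<1$, let $r=1/(\pi_an)$, draw $\omega\sim\mathcal N(0,1-e^{-n})$, and take

$$h_a=(1-r)\delta_0+r\,\mathcal N(\omega,e^{-n}),\qquad h_b=e^{-n}\delta_0+(1-e^{-n})\,\mathcal N(0,1).$$

Then $\int\sqrt{h_ah_b}=O(e^{-n/4})$ uniformly in $\omega$, so $I(h)\to\infty$. Also $\bar g=\mathcal N(0,1)\le2h_b$, so Lemma 5 applies with $\sigma=1$.

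**Example 3.** Let $\beta=2/(d+1)$. A cap of height $\varepsilon$ in the unit ball has volume of order $\varepsilon^{1/\beta}$, and a shell of width $\varepsilon$ has volume of order $\varepsilon$. A perturbation of order $1/n$ in total variation changes depths and masses by $O(1/n)$. Hence (3) holds, and Theorem 1(ii) applies.

For the converse, let $1<\theta<\theta^*(\beta)$. Take $a,b,\sigma,u$ as in the first two cases of the proof of Theorem 1(i). Put $\Lambda=n^{1-\sigma}$ and $r=1/(\pi_an)$. Let $h_b^0$ and $h_a^0$ be uniform on the unit balls centred at $0$ and $10e_1$, and let $h_a=(1-r)h_a^0+rg_\omega$.

*If $\theta^*<\infty$*, draw $\omega$ uniformly among the unit vectors with $\omega_1\ge1/2$. Set

$$g_\omega=Z^{-1}e^{-\Lambda(1-\langle\omega,y\rangle)}h_b^0,\qquad h_b\propto e^{-\Lambda\langle\omega,y\rangle}h_a,$$

where $Z\asymp\Lambda^{-1/\beta}=n^{u-1}$. This is an exponential family, and $h_b$ is within $e^{-\Lambda}$ of $h_b^0$. For fixed $t\in(0,1)$, we have $\int h_a^{1-t}h_b^t\asymp r^{1-t}Z^t\asymp n^{tu-1}$. Thus $I(h)\ge1+m_{ab}(u)-o(1)>\theta$.

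On the unit ball, $1-\langle\omega,y\rangle\ge|\omega-y|^2/2$. Averaging over $\omega$ therefore gives $\bar g\le CZ^{-1}\Lambda^{-(d-1)/2}h_b^0\le C\Lambda h_b^0$, and Lemma 5 applies.

*If $\theta^*=\infty$*, draw $\omega$ uniformly from $\{y:1-1/\Lambda\le|y|\le1,\ y_1\ge|y|/2\}$ and let $g_\omega=\delta_\omega$. Again $\bar g\le C\Lambda h_b^0$. Let $h_b$ be $h_b^0$ conditioned on $\langle y,\omega/|\omega|\rangle\le1-2/\Lambda$. The removed cap has mass $O(\Lambda^{-1/\beta})=o(1/n)$, so Lemma 5 applies.

Finally, some affine function $A$ is positive on the support of $h_a$ and negative on that of $h_b$. The laws proportional to $(1+e^{-xA})^{-1}(h_a+h_b)$ and $(1+e^{xA})^{-1}(h_a+h_b)$ form an exponential family. As $x\to\infty$, they converge to $h_a$ and $h_b$ in total variation, and their divergence $I$ tends to infinity. ∎
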